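# The Price of Stability for Inverse Problems Over Probability Measure Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Oprea, Wang and Yang showed that Wasserstein formulations of the inverse problem $\mathcal G_\#\rho_x\approx\rho_y$ are solved by pushing the data through a Euclidean inversion map. For linear $\mathcal G$, their Tikhonov solution amplifies $W_2$ noise by at most $1/(2\sqrt\alpha)$. We determine how much stability is possible for nonlinear $\mathcal G$, allowing any method whose loss is within a factor $1+\varepsilon$ of the minimum. Let $1<p<\infty$ and let $\varepsilon$ be small. For $1$-Lipschitz maps from convex sets to $\mathbb R^n$, $n\ge2$, and small $\alpha$, the best $W_p$-Lipschitz constant has worst-case order $\sqrt n\,\alpha^{-1}\varepsilon^{-(2-1/p)}$. For $p=2$, one fixed cubic curve already forces the factor $1/\alpha$. Without regularization, the reconstructed data obey the same law on $\kappa$-quasiconvex ranges, with $\kappa^p$ in place of $1/\alpha$ for large $\kappa$. For $p=2$ and data of bounded density, the exponent $3/2$ becomes $3/4$ on compact quasiconvex null ranges with a two-point tie. Near a nondegenerate tie between two Tikhonov minimizers, we find the exact leading constant for $p=2$. It is proportional to the Agmon distance between them.

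## 1. Introduction

In many inverse problems both the data and the unknown are probability distributions. A forward map $\mathcal G:\Theta\subseteq\mathbb R^m\to\mathbb R^n$ is known, a measure $\rho_y$ is observed, and one looks for $\rho_x$ with $\mathcal G_\#\rho_x\approx\rho_y$. Since $\rho_y$ is never known exactly, the reconstruction should depend on it in a controlled way.

We consider two formulations from Li, Oprea, Wang and Yang [15]. The overdetermined problem fits the reconstructed data $\nu=\mathcal G_\#\rho_x$ on the range $\mathcal R=\mathcal G(\Theta)$:
$$
\min_{\nu\in\mathcal P_p(\mathcal R)}W_p^p(\nu,\rho_y).\tag{1.1}
$$
The regularized problem, with $\alpha>0$, is
$$
\min_{\rho_x\in\mathcal P_p(\Theta)}\mathcal L(\rho_x;\rho_y),\qquad \mathcal L(\rho_x;\rho_y)=W_p^p(\mathcal G_\#\rho_x,\rho_y)+\alpha\int|x|^p\,d\rho_x.\tag{1.2}
$$
Here $\Theta$ and $\mathcal R$ are nonempty and closed, and $\mathcal G$ is continuous. We regard (1.1) as the case $\Theta=\mathcal R$, $\mathcal G=\mathrm{id}$, $\alpha=0$ of (1.2).

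Both problems are solved by $\mathcal F_\#\rho_y$, where $\mathcal F(y)$ minimizes $|\mathcal G(x)-y|^p+\alpha|x|^p$ [15, §§2.2, 4.2]. For linear $\mathcal G$ and $p=2$, the solution of (1.2) is $1/(2\sqrt\alpha)$-Lipschitz in $\rho_y$ [15, §4.3.1]. For nonlinear $\mathcal G$, the map $\mathcal F$ can jump where two minimizers tie. We ask whether another method can restore the estimate at a small cost in loss.

**Definition 1.1.** An *$\varepsilon$-solver* is any map $\mathsf S:\mathcal P_p(\mathbb R^n)\to\mathcal P_p(\Theta)$ such that
$$
\mathcal L(\mathsf S\rho_y;\rho_y)\le(1+\varepsilon)\min\mathcal L(\,\cdot\,;\rho_y)\quad\text{for all }\rho_y .
$$
We write $\Lambda(\varepsilon)$ for the infimum of the $W_p$-Lipschitz constants of $\varepsilon$-solvers.

Throughout, $1<p<\infty$, $q=p/(p-1)$, and
$$
\beta=2-1/p=1+1/q .
$$
Positive constants $c_p,C_p,\varepsilon_p$ depend only on $p$. A set is *$\kappa$-quasiconvex*, $\kappa\ge1$, if any two of its points $x,x'$ are joined within it by a path of length at most $\kappa|x-x'|$. Our findings are as follows.

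<u>In the overdetermined case,</u> the answer depends on the geometry of the range.

- On $\kappa$-quasiconvex ranges, $\Lambda(\varepsilon)\le C_p\sqrt n\,\kappa^p\varepsilon^{-\beta}$ for $\varepsilon\le1$. For $n\ge2$, large $\kappa$ and small $\varepsilon$, a one-dimensional range attains this order in all three parameters at once.
- The order $\varepsilon^{-\beta}$ is attained on *every* quasiconvex range for which some point has a disconnected set of nearest points. This includes the overdetermined elliptic PDE example of [15]. On such a range no pushforward by a continuous map is an $\varepsilon$-solver for small $\varepsilon$, so stable solvers have no Euclidean counterpart.

<u>In the regularized case,</u> the linear estimate does not extend.

- For $1$-Lipschitz maps on convex sets, with $\alpha$ and $\varepsilon$ small, the worst-case amplification has order $1/\alpha$. Thus for $p=2$ the linear rate is squared.
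- For $p=2$, near a nondegenerate tie between two minimizers, the leading constant is given by a formula involving the height and width of the barrier between them.

| Problem | Setting | Best Lipschitz constant for small $\varepsilon$ | Result |
|---|---|---|---|
| (1.1) | worst $\kappa$-quasiconvex range, $n\ge2$, $\kappa\ge60$ | $\asymp\sqrt n\,\kappa^p\varepsilon^{-\beta}$ | Theorem 2.3 |
| (1.1) | fixed quasiconvex range with a disconnected tie | $\asymp\varepsilon^{-\beta}$ | Theorem 2.7 |
| (1.1), $p=2$ | bounded densities; compact quasiconvex null range with a two-point tie | $\asymp\varepsilon^{-3/4}$ | Theorem 2.8 |
| (1.2) | worst $1$-Lipschitz map on a convex set, $n\ge2$, small $\alpha$ | $\asymp\sqrt n\,\alpha^{-1}\varepsilon^{-\beta}$ | Theorem 3.1 |
| (1.2), $p=2$ | data localized at a nondegenerate two-point tie | $\sim K_*\varepsilon^{-3/2}$ | Theorem 3.2 |

*Table 1. Summary of the results.*

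One mechanism explains the exponent $\beta$. As the data cross a tie, mass must pass from one minimizer to another within a window of width about $\varepsilon$. Only mass of order $\varepsilon$ may sit on the barrier between them. Moving it fast enough costs a further factor $\varepsilon^{-1/q}$ in $W_p$.

Two points about scope should be kept in mind.

- The lower bounds cover all solvers, including those that do not act sample by sample. The upper bounds use global Euclidean minimizers, and we make no claim about computational cost.
- In (1.1), stability refers to the reconstructed data. The lower bounds pass to $\rho_x$ when $\mathcal G$ is Lipschitz, and the upper bounds do when it is bi-Lipschitz, up to the corresponding constants. We do not treat the divergence-based or equality-constrained formulations of [15].

Section 2 studies (1.1) and develops the tools for both problems. Section 3 studies (1.2). Each section closes with examples.

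### 1.1. Related work

The stability estimates of [15, 16] concern linear maps or maps with a Hölder inverse. Wasserstein data fitting is also studied in [7]. Classical rates for nonlinear Tikhonov regularization [8] bound the error relative to a fixed exact solution under source conditions, which is a different question from Lipschitz dependence on arbitrary data. Trade-offs between accuracy and stability caused by the kernel of a linear operator appear in [11].

The closest result on exact minimizers is due to Carlier, Delalande and Mérigot [6]. Their theorem implies that, for $p=2$, the solution of (1.1) is $1/3$-Hölder on data of bounded density and bounded support. Their exponent is sharp. Theorem 2.8 finds the price of replacing this by a Lipschitz estimate, and its moving slab adapts their Example 1.4.

Trade-offs between approximation and smoothness are known for randomized choice among finitely many options [9], where the optimal constants are proportional to the inverse tolerance. Related questions for graph algorithms are studied in [13]. In those settings mass need not cross a barrier. The same is true of the $W_1$-Lipschitz random projections of extension theory [3, 14], which also carry no $1+\varepsilon$ requirement.

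Several ingredients below are borrowed. Perturbing the data before optimizing is standard [4, 5]. So is smoothing at a scale proportional to the distance from a set [12, 14]. Our use of a spherical net and an averaged derivative is in the spirit of the extension lower bounds in [12, 17]. The weighted distance in Section 3.2 is Agmon's [1]. To our knowledge, the estimates in Table 1 are new.

## 2. The Stability of Solutions to Problem (1.1)

The lemmas in this section are stated for both problems. Set
$$
J(x,y)=\big(|\mathcal G(x)-y|^p+\alpha|x|^p\big)^{1/p},\qquad d(y)=\min_{x\in\Theta}J(x,y),\qquad V_y(x)=J(x,y)^p-d(y)^p .
$$
The functions $J(x,\cdot)$ and $d$ are $1$-Lipschitz. Fix a Borel selection $\mathcal F(y)$ of minimizers. Every coupling of $\mathcal G_\#\rho_x$ and $\rho_y$ lifts to a coupling of $\rho_x$ and $\rho_y$, so
$$
\mathcal L(\rho_x;\rho_y)=\int d(y)^p\,d\rho_y+\min_{\pi\in\Gamma(\rho_x,\rho_y)}\int V_y(x)\,d\pi .\tag{2.1}
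$$
The first term is the minimal loss. We call $y\mapsto\mu_y\in\mathcal P_p(\Theta)$ an *$\varepsilon$-kernel* if
$$
\int V_y\,d\mu_y\le\varepsilon\,d(y)^p\quad\text{for all }y.\tag{2.2}
$$

**Lemma 2.1.** *$\Lambda(\varepsilon)$ is the infimum of the Lipschitz constants of $\varepsilon$-kernels. The same holds when the data and the kernels are restricted to a closed ball.*

*Proof.* A solver gives the kernel $\mu_y=\mathsf S\delta_y$. A Lipschitz kernel gives the map $\mathsf S\rho_y=\int\mu_y\,d\rho_y$. This map has the same Lipschitz constant by convexity of $W_p^p$ [18, Theorem 4.8], and it is an $\varepsilon$-solver by (2.1). ∎

All lower bounds rest on the following standard inequality. For a Lipschitz function $f$ on $\Theta$, let
$$
|\nabla f|(x)=\limsup_{\Theta\ni x'\to x}\frac{|f(x')-f(x)|}{|x'-x|}
$$
be its slope, taken to be zero at isolated points.

**Lemma 2.2.** *If $t\mapsto\mu_t\in\mathcal P_p(\Theta)$ is $L$-Lipschitz, then $u(t)=\int f\,d\mu_t$ is Lipschitz. At each point of differentiability,*
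$$
|u'(t)|\le L\,\big\||\nabla f|\big\|_{L^q(\mu_t)} .
$$

*Proof.* The first claim follows from $W_1\le W_p$. Let $g_r(x)$ be the supremum of the difference quotients over $0<|x'-x|<r$. Then
$$
|f(x')-f(x)|\le g_r(x)|x'-x|+\operatorname{Lip}(f)\,r^{1-p}|x'-x|^p .
$$
Integrating against an optimal plan from $\mu_t$ to $\mu_{t+h}$ gives
$$
|u(t+h)-u(t)|\le L|h|\,\|g_r\|_{L^q(\mu_t)}+\operatorname{Lip}(f)\,r^{1-p}L^p|h|^p .
$$
Divide by $|h|$, let $h\to0$, and then let $r\to0$. ∎

For upper bounds we use [2, Theorem 8.3.1]. It states that a narrowly continuous curve in $\mathcal P_p(\mathbb R^m)$ solving $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, with $v$ Borel and $\|v_t\|_{L^p(\mu_t)}$ integrable, is absolutely continuous with speed at most $\|v_t\|_{L^p(\mu_t)}$.

We apply it to jointly measurable random vectors $X_t\sim\mu_t$ and $U_t$. Suppose that, for all $f\in C_c^\infty$, in the sense of distributions in $t$,
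$$
\frac{d}{dt}\mathbb E f(X_t)=\mathbb E\langle\nabla f(X_t),U_t\rangle .\tag{2.3}
$$
Taking $v_t(x)=\mathbb E[U_t\mid X_t=x]$ then bounds the speed by $\|U_t\|_p$.

### 2.1. Reconstruction on the worst quasiconvex range

**Theorem 2.3.** *If $\mathcal R\subseteq\mathbb R^n$ is closed and $\kappa$-quasiconvex, then*
$$
\Lambda(\varepsilon)\le C_p\sqrt n\,\kappa^p\varepsilon^{-\beta},\qquad0<\varepsilon\le1 .
$$
*For every $n\ge2$ and $\kappa\ge60$, there is a $\kappa$-quasiconvex finite union of segments in $\mathbb R^n$ for which*
$$
\Lambda(\varepsilon)\ge c_p\sqrt n\,\kappa^p\varepsilon^{-\beta},\qquad0<\varepsilon\le\varepsilon_p .
$$

The extremal set is the range of a Lipschitz curve. The factor $\sqrt n$ therefore occurs even with a single unknown parameter.

We derive the theorem from two lemmas that will be used again in Section 3.

**Lemma 2.4.** *Let $\mathcal G$ be $1$-Lipschitz, $\alpha\le1$ and $\kappa\ge1$. Suppose there is a Borel family of paths $[0,1]\to\Theta$ joining each pair $x,x'$, with Lipschitz constant at most $\kappa(J(x,y)+J(x',y))$ for every $y$. Then $\Lambda(\varepsilon)\le C_p\sqrt n\,\kappa^p\varepsilon^{-\beta}$ for $0<\varepsilon\le1$.*

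For the second lemma, let $k=n-1\ge1$ and $K\ge12$. Choose a maximal set of unit vectors $v_1,\dots,v_N\in\mathbb R^k$ with mutual distances at least $1/2$. By maximality, every unit vector $\omega\in\mathbb R^k$ satisfies $\langle v_i,\omega\rangle\ge7/8$ for some $i$. Define
$$
z_i(s)=(sv_i,(1-s)K),\qquad \Sigma_K=\bigcup_i z_i([0,1]) .
$$
This is a star whose legs meet at the apex $(0,K)$. For $i\ne j$,
$$
|sv_i-s'v_j|^2=(s-s')^2+ss'|v_i-v_j|^2\ge(s+s')^2/16 .
$$
The path from $z_i(s)$ to $z_j(s')$ through the apex has length $(s+s')\sqrt{K^2+1}$. Hence $\Sigma_K$ is $5K$-quasiconvex.

**Lemma 2.5.** *Suppose that $\mathcal G:\Theta\to\Sigma_K$ is $1$-Lipschitz and has the following properties.*

*(a) Some $x$ satisfies $\mathcal G(x)=z_1(1)$ and $\alpha|x|^p\le1$.*

*(b) If $\mathcal G(x)=z_j(s)$ with $s>1/2$, then for each $i$ there is $x'$ with $\mathcal G(x')=z_i(s)$ and $\alpha|x'|^p\le\alpha|x|^p$.*

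*Then $\Lambda(\varepsilon)\ge c_p\sqrt n\,K^p\varepsilon^{-\beta}$ for $0<\varepsilon\le\varepsilon_p$.*

*Proof of Theorem 2.3.* Consider the triples $(x,x',\gamma)$ in which $\gamma$ is a $\kappa|x-x'|$-Lipschitz path in $\mathcal R$ from $x$ to $x'$. They form a closed set with nonempty compact sections, so $\gamma$ can be selected in a Borel way. Since $|x-x'|\le|x-y|+|x'-y|$, Lemma 2.4 gives the upper bound. For the lower bound, apply Lemma 2.5 to the identity on $\Sigma_{\kappa/5}$ with $\alpha=0$. ∎

*Proof of Lemma 2.5.* Let $\mu$ be an $L$-Lipschitz $\varepsilon$-kernel. We use only data $y\in\mathbb R^k\times\{0\}$ with $|y|\le1/4$. For these, (a) gives $d(y)\le9/4$, so $\int V_y\,d\mu_y\le3^p\varepsilon$.

*Step 1: little mass lies near the apex.* Let $B=\mathcal G^{-1}\big(\bigcup_jz_j([0,1/2])\big)$. On $B$ we have $J\ge K/2$, and hence $V_y\ge(K/2-3)^p\ge(K/4)^p$. Therefore
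$$
\mu_y(B)\le(12/K)^p\varepsilon\le\varepsilon .\tag{2.4}
$$

*Step 2: the mass follows the direction of the data.* Let $y=t\omega$ with $|\omega|=1$ and $0<t\le1/4$. Call $x\notin B$ *bad* if $\mathcal G(x)=z_j(s)$ with $\langle v_j,\omega\rangle<3/4$.

For a bad $x$, choose $i$ with $\langle v_i,\omega\rangle\ge7/8$ and take $x'$ from (b). Put $g=|\mathcal G(x')-y|$. Then $g\ge s-t\ge1/4$, and
$$
|\mathcal G(x)-y|^2-g^2=2st\langle v_i-v_j,\omega\rangle\ge t/8 .
$$
If $g\le3$, comparison with $x'$ gives $V_y(x)\ge(g^2+t/8)^{p/2}-g^p\ge c_pt$. If $g>3$, then $V_y(x)\ge3^p-(9/4)^p\ge t$.

Fix $t=C_p\varepsilon$, with $C_p$ large enough that the bad points have mass at most $1/14$. Choose $\varepsilon_p\le1/14$ so that $t\le1/4$. By (2.4), mass at least $6/7$ is neither bad nor in $B$.

Define Lipschitz functions $f_i$ on $\Sigma_K$ by $f_i(z_j(s))=\mathbf 1_{i=j}\min(1,2s)$, and put
$$
w_i(y)=\int f_i\circ\mathcal G\,d\mu_y,\qquad \Phi(y)=\sum_iw_i(y)v_i .
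$$
For every unit vector $\omega$ we obtain
$$
\langle\Phi(t\omega),\omega\rangle\ge\tfrac67\cdot\tfrac34-\tfrac17=\tfrac12 .
$$

*Step 3: some direction carries a large flux.* By the divergence theorem, the mean of $\operatorname{div}\Phi$ over the $k$-ball of radius $t$ is at least $k/(2t)$. So at some point $y$ of this ball, all $w_i$ are differentiable and
$$
\sum_i|\nabla w_i(y)|\ge\operatorname{div}\Phi(y)\ge\frac k{2t} .
$$
A uniform unit vector $e\in\mathbb R^k$ satisfies $\mathbb E|\langle v,e\rangle|\ge|v|/(2\sqrt k)$ for every $v$. Hence some $e$ has $\sum_i|\partial_ew_i(y)|\ge\sqrt k/(4t)$.

Let $f=\sum_i\operatorname{sign}(\partial_ew_i(y))\,f_i\circ\mathcal G$. The $f_i$ are nonzero on different legs, so $|\nabla f|\le(2/K)\mathbf 1_B$, including at preimages of the apex. Lemma 2.2 and (2.4) give
$$
\frac{\sqrt k}{4t}\le L\,\frac2K\big((12/K)^p\varepsilon\big)^{1/q}.
$$
Since $1+p/q=p$, $t=C_p\varepsilon$ and $k\ge n/2$, the claim follows. ∎

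To prove Lemma 2.4, we solve two independently perturbed Euclidean problems and spread a small mass along a path between their solutions.

Let $\gamma_{z,z'}:[0,1]\to\Theta$ be a Borel family of paths from $\mathcal F(z)$ to $\mathcal F(z')$. Assume that their Lipschitz constants $\ell(z,z')$ grow at most linearly. Fix $\eta\in(0,1]$. Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^n$ and let $T\sim(1-\eta)\delta_0+\eta\,\mathrm{Leb}|_{[0,1]}$, all independent. For $\sigma>0$, set
$$
Z=y+\sigma\xi,\qquad Z'=y+\sigma\xi',\qquad X=\gamma_{Z,Z'}(T),\qquad\mu^{y,\sigma}=\operatorname{Law}(X).\tag{2.5}
$$

**Lemma 2.6.** *Let $y_t$ traverse a segment at unit speed, and let $\sigma_t>0$ be $n^{-1/2}$-Lipschitz. Then $t\mapsto\mu^{y_t,\sigma_t}$ is absolutely continuous in $W_p$, with speed at most*
$$
C_p\,\eta^{-1/q}\,\sigma_t^{-1}\,\|\ell(Z,Z')\|_{2p}.
$$

*Proof.* The curve is continuous in total variation. The logarithmic $t$-derivative of the density of $Z$, evaluated at $Z$, is
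$$
S=\sigma_t^{-1}\big(\langle\xi,\dot y_t\rangle+\dot\sigma_t(|\xi|^2-n)\big).
$$
Define $S'$ in the same way from $\xi'$. Both are centered. Since $\||\xi|^2-n\|_{2p}\le C_p\sqrt n$, both have $L^{2p}$ norm at most $C_p/\sigma_t$.

Write $\gamma=\gamma_{Z,Z'}$ and $H(s)=1-\eta+\eta s$. For $f\in C_c^\infty$, put $h=\mathbb E[f(X)\mid Z,Z']$. Integration by parts gives
$$
h-f(\gamma(0))=\int_0^1(1-H)(f\circ\gamma)'\,ds,\qquad h-f(\gamma(1))=-\int_0^1H\,(f\circ\gamma)'\,ds .
$$
The variable $S$ is independent of $\gamma(1)=\mathcal F(Z')$, and $S'$ is independent of $\gamma(0)=\mathcal F(Z)$. Differentiating the Gaussian densities therefore gives
$$
\frac d{dt}\mathbb Ef(X)=\mathbb E[(S+S')h]=\mathbb E\big[S\,(h-f(\gamma(1)))+S'\,(h-f(\gamma(0)))\big].
$$
This is (2.3) with
$$
U=\eta^{-1}\mathbf 1_{T>0}\big(S'(1-H(T))-SH(T)\big)\gamma'(T).
$$
Finally, $\|U\|_p\le2\eta^{-1/q}\|S\|_{2p}\|\ell\|_{2p}$. ∎

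*Proof of Lemma 2.4.* Let $a\in(0,1]$ be a small constant depending on $p$. Use the given paths in (2.5), with
$$
\sigma(y)=a\varepsilon\,d(y)/\sqrt n,\qquad\eta=a\varepsilon/\kappa^p .
$$
Put $\mu_y=\mu^{y,\sigma(y)}$ if $d(y)>0$, and $\mu_y=\delta_{\mathcal F(y)}$ otherwise.

Suppose $d=d(y)>0$. The variables $Q=|\xi|/\sqrt n$ and $Q'=|\xi'|/\sqrt n$ have moments bounded independently of $n$. We have
$$
J(\mathcal F(Z),y)\le d(Z)+|Z-y|\le d\,(1+2a\varepsilon Q),
$$
and likewise for $Z'$. Thus $\ell\le2\kappa d(1+Q+Q')$. Since $J(\cdot,y)$ is $2$-Lipschitz, it is at most $6\kappa d(1+Q+Q')$ along the path. Separating the cases $T=0$ and $T>0$,
$$
\mathbb EJ(X,y)^p\le d^p\big(\mathbb E(1+2a\varepsilon Q)^p+C_p\eta\kappa^p\big)\le d^p(1+C_pa\varepsilon).
$$
For small $a$ this proves (2.2).

On a segment where $d>0$, Lemma 2.6 bounds the speed by
$$
C_p\eta^{-1/q}\kappa\,d/\sigma\le C_p'\sqrt n\,\kappa^p\varepsilon^{-\beta}.
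$$
If $d(y)=0$, the hypothesis on paths gives $|x-\mathcal F(y)|\le\kappa J(x,y)$ for all $x$. Hence, for any $y'$,
$$
W_p(\mu_y,\mu_{y'})\le\kappa\|J(\cdot,y)\|_{L^p(\mu_{y'})}\le\kappa\big(2d(y')+|y-y'|\big)\le3\kappa|y-y'| .
$$
For a segment that meets $\{d=0\}$, apply the triangle inequality at such a point. ∎

### 2.2. Reconstruction on a fixed range

**Theorem 2.7.** *Let $\mathcal R$ be closed. The constants $c>0$ below, and the required smallness of $\varepsilon$, depend on $\mathcal R$ and $p$.*

*(i) If $\mathcal R$ is convex, then $\Lambda(0)\le1$.*

*(ii) If $\mathcal R$ is not convex, then $\Lambda(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$.*

*(iii) If some point has a disconnected set of nearest points in $\mathcal R$, then $\Lambda(\varepsilon)\ge c\,\varepsilon^{-\beta}$ for small $\varepsilon$. For such $\varepsilon$, no pushforward by a continuous map is an $\varepsilon$-solver.*

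For quasiconvex $\mathcal R$, part (iii) matches Theorem 2.3. Spheres attain the bound in (ii), as shown in Section 2.4.

*Proof.* Part (i) holds because projection onto a convex set is $1$-Lipschitz.

If $\mathcal R$ is not convex, the Bunt–Motzkin theorem gives a point $y_0$ with at least two nearest points. In case (ii), let $K_0,K_1$ be singletons consisting of two of them. In case (iii), take $y_0$ from the hypothesis and partition its nearest points into nonempty compact sets $K_0,K_1$.

Translations and dilations preserve $\Lambda$, so assume $y_0=0$ and $d(0)=1$. Choose $x_i\in K_i$ and put $r=\operatorname{dist}(K_0,K_1)/3\le1$. For $0<t<1$ and $x\in\mathcal R$,
$$
|x-tx_i|^2=(1-t)^2+(1-t)(|x|^2-1)+t|x-x_i|^2 .
$$
Thus $d(tx_i)=1-t$. If $|x-x_i|\ge r$, then
$$
V_{tx_i}(x)\ge d(tx_i)^p\big(\sqrt{1+tr^2}-1\big)\ge d(tx_i)^p\,tr^2/3 .
$$
Take $t=12\varepsilon/r^2$. Every $\varepsilon$-kernel then satisfies $\mu_{tx_i}(B(x_i,r))\ge3/4$.

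Define
$$
f(x)=\min\big\{1,(\operatorname{dist}(x,K_0)/r-1)^+\big\}.\tag{2.6}
$$
Along the segment from $tx_0$ to $tx_1$, the integral $\int f\,d\mu_y$ passes from at most $1/4$ to at least $3/4$. The segment has length at most $2t$. For an $L$-Lipschitz kernel we get $1/2\le2tL/r$, which proves (ii).

In case (iii), the compact set $B=\{x\in\mathcal R:r\le\operatorname{dist}(x,K_0)\le2r\}$ contains no nearest point of $0$. So $V_y$ has a positive lower bound on $B$ for all $y$ near $0$, and $\mu_y(B)\le C\varepsilon$ along the segment. Since $|\nabla f|\le\mathbf 1_B/r$, Lemma 2.2 yields
$$
1/2\le2tL\,(C\varepsilon)^{1/q}/r .
$$
This is the stated bound.

Finally, suppose $\mu_y=\delta_{\Psi(y)}$ with $\Psi$ continuous. Then $f(\Psi(y))=1/2$ somewhere on the segment. At that point $\mu_y(B)=1$, which is impossible when $C\varepsilon<1$. ∎

### 2.3. Reconstruction when $\rho_y$ has bounded density

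The preceding lower bounds use Dirac data. Let $\mathcal D_M$ be the set of probability measures supported in $\overline B(0,M)$ with density at most $M$. Define $\Lambda^M(\varepsilon)$ as in Definition 1.1, for solvers defined only on $\mathcal D_M$.

**Theorem 2.8.** *Let $p=2$. Let $\mathcal R$ be compact, quasiconvex and Lebesgue-null, and suppose that some point has exactly two nearest points in $\mathcal R$. For each sufficiently large $M$ there are $c,C>0$ such that, for small $\varepsilon$,*
$$
c\,\varepsilon^{-3/4}\le\Lambda^M(\varepsilon)\le C\varepsilon^{-3/4}.
$$

A bound on the density thus halves the exponent.

*Proof.* Constants may depend on $\mathcal R$ and $M$. The volume of $\{d\le s\}$ tends to zero with $s$. Hence the minimal loss on $\mathcal D_M$ lies between two positive constants.

*Upper bound.* The point $\mathcal F(y)$ is a subgradient of the convex function $y\mapsto\max_{x\in\mathcal R}(\langle x,y\rangle-|x|^2/2)$. Gradients of convex functions have locally bounded variation [10, Chapter 6], and $\mathcal F$ is bounded. Therefore
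$$
\int_{B(0,M)}|\mathcal F(y+h)-\mathcal F(y)|\,dy\le C|h|\qquad\text{for all }h\in\mathbb R^n .\tag{2.7}
$$
Use (2.5) with constant $\sigma=\eta\le1$ and paths satisfying $\ell(z,z')\le\kappa|\mathcal F(z)-\mathcal F(z')|$. By Lemma 2.6, this kernel is $C\sigma^{-3/2}$-Lipschitz, and so is the map $\rho_y\mapsto\int\mu^{y,\sigma}d\rho_y$.

Optimality of $\mathcal F(Z)$ at $Z$ gives
$$
V_y(\mathcal F(Z))\le2\langle Z-y,\mathcal F(Z)-\mathcal F(y)\rangle .
$$
For $|y|\le M$, every point $x$ on the path satisfies
$$
V_y(x)\le C|x-\mathcal F(y)|\le C\big(|\mathcal F(Z)-\mathcal F(y)|+|\mathcal F(Z')-\mathcal F(y)|\big).
$$
By (2.1) and (2.7), the excess loss on $\mathcal D_M$ is at most $C(\sigma^2+\eta\sigma)=2C\sigma^2$. Taking $\sigma=c\sqrt\varepsilon$ proves the upper bound.

*Lower bound.* Let $x_0,x_1$ be the two nearest points of $y_0$. Put
$$
r=|x_1-x_0|/3,\qquad e=(x_1-x_0)/(3r),\qquad \mathcal R_i=\mathcal R\cap\overline B(x_i,r).
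$$
Let $B=\mathcal R\setminus(B(x_0,r)\cup B(x_1,r))$. There are $b>0$ and a ball $Y$ centered at $y_0$ such that $V_y\ge b$ on $B$ for $y\in Y$. The function (2.6), with $K_0=\{x_0\}$, equals $i$ on $\mathcal R_i$ and has slope at most $\mathbf 1_B/r$.

Set
$$
\Delta(y)=\operatorname{dist}(y,\mathcal R_0)^2-\operatorname{dist}(y,\mathcal R_1)^2 .
$$
Then $V_y\ge\Delta(y)$ on $\mathcal R_0$ and $V_y\ge-\Delta(y)$ on $\mathcal R_1$. We have $\langle x'-x,e\rangle\ge r$ for $x\in\mathcal R_0$ and $x'\in\mathcal R_1$. Hence
$$
\Delta(y+se)-\Delta(y)\ge2rs\qquad(s\ge0).
$$
On a small disc $D\subset e^\perp$ about $0$, there is therefore a continuous function $g$ with $g(0)=0$ and $\Delta(y_0+z+g(z)e)=0$.

For small $h>0$ and $|t|\le2h$, consider the slab
$$
Y_t=\{y_0+z+(g(z)+t+s)e:\ z\in D,\ |s|\le h\}\subset Y .
$$
It has volume $v=2h|D|$. Let $\bar\rho$ be uniform on a fixed closed ball in $Y$ where $\Delta>0$, and put
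$$
\rho^t=\mathrm{Leb}|_{Y_t}+(1-v)\bar\rho .
$$
These measures belong to $\mathcal D_M$ when $M$ is large, independently of $h$. Translating the slab shows that $t\mapsto\rho^t$ is $\sqrt v$-Lipschitz in $W_2$.

Let $\mathsf S$ be an $L$-Lipschitz $\varepsilon$-solver on $\mathcal D_M$, and let $\pi^t$ optimally couple $\mathsf S\rho^t$ and $\rho^t$. By (2.1), $\int V_y(x)\,d\pi^t\le C\varepsilon$. In particular, $(\mathsf S\rho^t)(B)\le C\varepsilon$.

At $t=\pm2h$, and for small $h$, we have $|\Delta|\ge2rh$ on the support of $\rho^t$. On the slab, $\Delta$ has the sign of $t$. For $y$ in this support and $x\in\mathcal R$, it follows that
$$
|f(x)-\mathbf 1_{\Delta(y)>0}|\le V_y(x)/(2rh).
$$
Thus $u(t)=\int f\,d(\mathsf S\rho^t)$ satisfies $u(2h)-u(-2h)\ge v-C\varepsilon/h$. Choose $h=C'\sqrt\varepsilon$ so that the right side is at least $v/2$. Lemma 2.2 gives
$$
v/2\le4h\cdot L\sqrt v\cdot C\sqrt\varepsilon .
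$$
Hence $L\ge c(h\varepsilon)^{-1/2}\ge c'\varepsilon^{-3/4}$. ∎

### 2.4. Examples

#### 2.4.1. Convex ranges and spheres

The linear map and the polar-coordinate map of [15, §2.3] have convex ranges. Their exact reconstructed data are $1$-Lipschitz in $\rho_y$.

For the unit sphere in $\mathbb R^n$, $n\ge2$, we have $\Lambda(\varepsilon)\asymp1/\varepsilon$. The lower bound is Theorem 2.7(ii). For the upper bound, take a Lipschitz $1$-kernel $\mu$, which exists by Theorem 2.3 and Lemma 2.1. By (2.2), $\mu_y=\delta_y$ on the sphere.

With $t=c_p\varepsilon$, the kernel $y\mapsto\mu_{y/\max(t,|y|)}$ is $C/t$-Lipschitz and is exact for $|y|\ge t$. For $|y|<t$, its loss ratio is at most $((1+t)/(1-t))^p\le1+\varepsilon$. So the disconnectedness hypothesis in Theorem 2.7(iii) cannot be dropped.

#### 2.4.2. An elliptic PDE

The overdetermined PDE problem of [15, §5] has forward map
$$
\mathcal G(x)=\pi^{-2}\Big(\frac1{2+x},\frac1{5+4x}\Big),\qquad x\in[0,1].
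$$
Its range is a compact arc of a hyperbola, which is quasiconvex and not convex. It meets each circle in finitely many points, so any point with several nearest points has a disconnected set of them. Hence $\Lambda(\varepsilon)\asymp\varepsilon^{-\beta}$. Since $\mathcal G$ is bi-Lipschitz, the same order holds for the parameter distribution.

## 3. The Stability of Solutions to Problem (1.2)

We now take $\alpha>0$. Section 3.1 gives the worst-case order, and Section 3.2 identifies the constant for an individual smooth map.

### 3.1. Noise amplification when $\mathcal G$ is Lipschitz

**Theorem 3.1.** *If $\Theta$ is closed and convex and $\mathcal G:\Theta\to\mathbb R^n$ is $1$-Lipschitz, then*
$$
\Lambda(\varepsilon)\le C_p\frac{\sqrt n}{\alpha\,\varepsilon^\beta},\qquad0<\alpha,\varepsilon\le1 .
$$
*For $n\ge2$, $m\ge n-1$ and $0<\alpha\le96^{-p}$, there is a $1$-Lipschitz map from a closed ball in $\mathbb R^m$ to $\mathbb R^n$ for which*
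$$
\Lambda(\varepsilon)\ge c_p\frac{\sqrt n}{\alpha\,\varepsilon^\beta},\qquad0<\varepsilon\le\varepsilon_p .
$$

The upper bound needs neither injectivity nor differentiability, and it does not depend on $m$. The extremal map depends on $\alpha$. Proposition 3.3 gives a fixed map with the same dependence on $\alpha$ and $\varepsilon$ when $p=2$.

*Proof.* Straight segments satisfy the hypothesis of Lemma 2.4 with $\kappa=\alpha^{-1/p}$, because
$$
|x-x'|\le|x|+|x'|\le\alpha^{-1/p}\big(J(x,y)+J(x',y)\big).
$$
This proves the upper bound.

For the lower bound, put $K=\alpha^{-1/p}/8\ge12$ and $\Theta=\overline B(0,10K)$. Regard the $v_i$ as vectors in $\mathbb R^m$ and set $x_i=8Kv_i$. The balls $B(x_i,2K)$ are disjoint. Define
$$
\mathcal G(x)=z_i\Big(1-\frac{|x-x_i|}{2K}\Big)\quad\text{on }B(x_i,2K),
$$
and let $\mathcal G$ equal the apex elsewhere. This map is continuous, with Lipschitz constant at most $\sqrt{K^2+1}/(2K)\le1$.

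Condition (a) of Lemma 2.5 holds at $x_1$. For (b), given $x\in B(x_j,2K)$, take $x'=(8K-|x-x_j|)v_i$. Then $|x'-x_i|=|x-x_j|$ and $|x'|\le|x|$. The lemma applies, and $K^p=8^{-p}/\alpha$. ∎

### 3.2. The exact constant when two minimizers tie

Let $p=2$, $\Theta=\mathbb R^m$ and $\mathcal G\in C^2$. We call $y_0$ a *nondegenerate tie* if $J(\cdot,y_0)^2$ has exactly two global minimizers $x_\pm$, its Hessian is positive definite at both, and $\mathcal G(x_+)\ne\mathcal G(x_-)$.

Write $V=V_{y_0}$ and $d_0=d(y_0)>0$. The Agmon distance is
$$
\mathsf A(x,x')=\inf_\gamma\int_0^1\sqrt{V(\gamma)}\,|\gamma'|\,dt ,
$$
where $\gamma$ runs over Lipschitz paths from $x$ to $x'$. Put
$$
A=\mathsf A(x_-,x_+)>0,\qquad a=2|\mathcal G(x_+)-\mathcal G(x_-)| .
$$

Let $\lambda_*$ be the infimum of all $\lambda>0$ for which some Lipschitz function $w:\mathbb R\to[0,1]$ satisfies
$$
\big(w'(s)/\lambda\big)^2+s^+-s\,w(s)\le1\quad\text{for a.e. }s.\tag{3.1}
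$$
Note that $s^+-sw=s^+(1-w)+s^-w\ge0$.

This universal constant lies in $[1/16,1/6]$. For the upper bound, truncate $1/2+3s/32$ to $[0,1]$. For the lower bound, assume by symmetry that $w(0)\le1/2$. Then $w(s)\le1/2+\lambda s$ for $s\ge0$, and the constraint $s(1-w)\le1$ at $s=1/(4\lambda)$ gives $\lambda\ge1/16$.

Let $\Lambda_r(\varepsilon)$ be the best Lipschitz constant for data supported in $\overline B(y_0,r)$.

**Theorem 3.2.** *At a nondegenerate tie, set $K_*=\lambda_*aA/d_0^3$. Then*
$$
\liminf_{\varepsilon\to0}\varepsilon^{3/2}\Lambda_r(\varepsilon)\ge K_*\quad\text{for every }r>0,
\qquad
\lim_{r\to0}\limsup_{\varepsilon\to0}\varepsilon^{3/2}\Lambda_r(\varepsilon)=K_* .
$$

In (3.1), $w$ represents the mass at $x_+$. The inequality divides the permitted loss between mass on the barrier and mass at the inferior minimizer.

*Proof. Lower bound.* Let $\mu$ be an $L$-Lipschitz $\varepsilon$-kernel on $\overline B(y_0,r)$. Put $\delta=\varepsilon d_0^2$, and let $e$ be the unit vector along $\mathcal G(x_+)-\mathcal G(x_-)$. Define
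$$
y(s)=y_0+\frac{s\delta}a\,e,\qquad\varphi(x)=\frac2a\langle\mathcal G(x)-\mathcal G(x_-),e\rangle .
$$
Up to a term independent of $x$, the function $J(x,y(s))^2$ equals $V(x)-s\delta\varphi(x)$. Since $\varphi(x_-)=0$ and $\varphi(x_+)=1$, comparison with $x_\pm$ gives
$$
V_{y(s)}\ge V+\delta(s^+-s\varphi).\tag{3.2}
$$

Let $f=\min\{1,\mathsf A(x_-,\cdot)/A\}$. It is locally Lipschitz and equals $1$ outside a ball, because $V\to\infty$ at infinity. So it is Lipschitz, and $|\nabla f|\le\sqrt V/A$.

The difference $\varphi-f$ vanishes at $x_\pm$. Outside any neighborhood of these points, $V$ has a positive lower bound, and $|\varphi|\le C(1+V)$ everywhere. Hence, for each $\zeta>0$,
$$
|\varphi-f|\le\zeta+C_\zeta V .
$$
Put $w_\varepsilon(s)=\int f\,d\mu_{y(s)}$ and $b_\varepsilon(s)=\delta^{-1}\int V\,d\mu_{y(s)}$. For bounded $s$ and small $\varepsilon$, (2.2) and (3.2) imply
$$
(1-C_\zeta|s|\delta)\big(b_\varepsilon+s^+-sw_\varepsilon\big)\le d(y(s))^2/d_0^2+|s|\zeta .
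$$
As $\zeta$ is arbitrary, $b_\varepsilon+s^+-sw_\varepsilon\le1+o(1)$ locally uniformly in $s$. Lemma 2.2 now gives
$$
|w_\varepsilon'|\le\lambda_\varepsilon\sqrt{b_\varepsilon}\le\lambda_\varepsilon\big(1+o(1)-s^++sw_\varepsilon\big)^{1/2},\qquad\lambda_\varepsilon=\frac{L\delta^{3/2}}{aA}.
$$
Suppose $\lambda_\varepsilon\le\lambda$ along a sequence $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence of $w_\varepsilon$ converges locally uniformly. Passing to the limit in the integrated inequality shows that the limit satisfies (3.1). Thus $\lambda\ge\lambda_*$, which proves the lower bound.

*Upper bound.* Fix $\theta>1$. We choose a profile, a path and a kernel in turn.

*Step 1: the profile.* Take $w_0$ satisfying (3.1) with $\lambda$ close to $\lambda_*$, and let $\zeta>0$ be small. Put
$$
w=\min\Big\{1,\frac{(w_0-\zeta)^+}{1-2\zeta}\Big\}.
$$
By (3.1), $w=0$ for $s\le-1/\zeta$ and $w=1$ for $s\ge1/\zeta$. Also $s^+-sw\le(s^+-sw_0)/(1-2\zeta)$.

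Set $b=1+\zeta-(s^+-sw_0)$ on $[-1/\zeta,1/\zeta]$, and extend it by its endpoint values. Both $w$ and $b$ are Lipschitz. For suitable $\lambda$ and $\zeta$,
$$
b\ge\zeta,\qquad|w'|\le\theta\lambda_*\sqrt b,\qquad b+s^+-sw\le\theta .\tag{3.3}
$$

*Step 2: the path.* Choose a path $\gamma$ from $x_-$ to $x_+$, and $\zeta'>0$, with $\int\sqrt{V(\gamma)+\zeta'}\,|\gamma'|\le\theta A$. Parametrize it on $[0,1]$ with speed proportional to $\sqrt{V(\gamma)+\zeta'}$. Put
$$
E=\int_0^1|\gamma'|^2\,dt,\qquad P=\int_0^1V(\gamma)\,dt .
$$
Both are positive. The equality case of the Cauchy–Schwarz inequality gives $EP\le\theta^2A^2$.

By the implicit function theorem, $x_\pm$ continue to $C^1$ branches $x_\pm(y)$ of local minimizers. By coercivity, one of them is a global minimizer for each $y$ near $y_0$. The gap
$$
\Delta(y)=J(x_-(y),y)^2-J(x_+(y),y)^2
$$
has gradient $2(\mathcal G(x_+(y))-\mathcal G(x_-(y)))$. Define
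$$
\gamma_y(t)=\gamma(t)+(1-t)(x_-(y)-x_-)+t(x_+(y)-x_+).
$$
For small $r$, the following hold on $\overline B(y_0,r)$:
$$
|\nabla\Delta|\le\theta a,\qquad\int_0^1|\gamma_y'|^2\le\theta E,\qquad\int_0^1V_y(\gamma_y)\le\theta P,\qquad d(y)^2\ge d_0^2/\theta .
$$

*Step 3: the kernel.* Now put $\delta=\varepsilon d_0^2/\theta^3$ and $\eta(s)=\delta b(s)/P$. For small $\varepsilon$ we have $\eta<1$. Let $\tau_s$ be the probability measure on $[0,1]$ with constant density $\eta(s)$ and atoms of mass $(1-\eta)(1-w)$ at $0$ and $(1-\eta)w$ at $1$. Define
$$
\mu_y=(\gamma_y)_\#\tau_{\Delta(y)/\delta}.
$$
With $s=\Delta(y)/\delta$, (3.3) gives
$$
\int V_y\,d\mu_y\le\delta(s^+-sw)+\theta\delta b\le\theta^2\delta\le\varepsilon\,d(y)^2 .
$$
So $\mu$ is an $\varepsilon$-kernel.

On $(0,1)$, the distribution function of $\tau_s$ is $H_s(t)=(1-\eta)(1-w)+\eta t$. It satisfies $|\partial_sH_s|\le|w'|+|\eta'|$. For fixed $y$, the curve $s\mapsto(\gamma_y)_\#\tau_s$ satisfies (2.3) with $T\sim\tau_s$, $X=\gamma_y(T)$ and
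$$
U=-\eta^{-1}\mathbf 1_{0<T<1}\,\partial_sH_s(T)\,\gamma_y'(T).
$$
Its speed is therefore at most
$$
\sqrt{\theta E}\,\frac{|w'|+|\eta'|}{\sqrt\eta}\le\theta^{5/2}\lambda_*A\,\delta^{-1/2}+O(\delta^{1/2}).
$$
The map $y\mapsto\Delta(y)/\delta$ is $\theta a/\delta$-Lipschitz. The map $y\mapsto\gamma_y$ is Lipschitz in the uniform norm, with a constant independent of $\varepsilon$. Consequently,
$$
\Lambda_r(\varepsilon)\le\theta^{7/2}\lambda_*aA\,\delta^{-3/2}+O(\delta^{-1/2})=\theta^8K_*\varepsilon^{-3/2}+O(\varepsilon^{-1/2}).
$$
This holds for all sufficiently small $r$, and $\theta>1$ was arbitrary. ∎

### 3.3. Examples

We take $p=2$ in this subsection.

#### 3.3.1. A linear map and a cubic

For a matrix $\mathsf M$ and $\Theta=\mathbb R^m$, the exact solver is the pushforward by $(\mathsf M^\top\mathsf M+\alpha\mathsf I)^{-1}\mathsf M^\top$. Thus $\Lambda(0)\le1/(2\sqrt\alpha)$, as in [15]. One self-intersection of a polynomial curve changes the power of $\alpha$.

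**Proposition 3.3.** *Let $\mathcal G(x)=(x^2-1,\ x^3-x)$ on $\Theta=[-2,2]$. There is an absolute constant $C$ such that, for $0<\alpha\le10^{-4}$ and $0<\varepsilon\le1/60$,*
$$
\frac1{2500\,\alpha\,\varepsilon^{3/2}}\le\Lambda(\varepsilon)\le\frac C{\alpha\,\varepsilon^{3/2}} .
$$
*Moreover, for every $\varepsilon>0$ and $0<\alpha\le1/(8(1+\varepsilon))$,*
$$
\Lambda(\varepsilon)\ge\frac1{105\,(1+\varepsilon)^{3/2}\alpha}.
$$

Thus no fixed approximation factor, however large, restores the rate $\alpha^{-1/2}$.

*Proof.* The upper bound follows from Theorem 3.1 after rescaling $\mathcal G$, the data and $\alpha$.

For the lower bounds, let $\mu$ be an $L$-Lipschitz $\varepsilon$-kernel. Let $f$ be the truncation of $x+1/2$ to $[0,1]$. Its slope is the indicator of $B=[-1/2,1/2]$. The problem is symmetric under $(x,y_1,y_2)\mapsto(-x,y_1,-y_2)$.

First put $a=10\sqrt\alpha$ and consider $y=(a,b)$ with $|b|\le6\varepsilon a$. Testing $x=\pm\sqrt{1+a/2}$ gives $d(y)^2\le0.54a^2$.

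At $b=6\varepsilon a$, let $x\le1/2$. If $x^2-1\le a/10$, then $J^2\ge0.81a^2$, so $V_y(x)\ge0.27a^2\ge2.4\varepsilon a^2$. Otherwise $x<-1$, and
$$
V_y(x)\ge J(x,y)^2-J(-x,y)^2=4b|x|(x^2-1)\ge2.4\varepsilon a^2 .
$$
Hence $\mu_y(\{x\le1/2\})\le1/4$. By symmetry, $\int f\,d\mu_y$ changes by at least $1/2$ along the segment.

On $B$ we have $V_y\ge1/2$, so $\mu_y(B)\le1.08\varepsilon a^2$. Lemma 2.2 gives
$$
1/2\le12\varepsilon a\cdot L\sqrt{1.08\varepsilon}\,a ,
$$
which proves the first lower bound.

For the second, put $a=\sqrt{8(1+\varepsilon)\alpha}\le1$ and use the segment between $y_\pm=\mathcal G(\pm\sqrt{1+a})$. We have $d(y_+)^2\le2\alpha$, and $J(x,y_+)\ge a$ for $x\le1/2$. Thus $\mu_{y_+}(\{x\le1/2\})\le1/4$, and $\int f\,d\mu_y$ again changes by at least $1/2$.

The segment has length at most $2\sqrt2\,a$. Along it, $d(y)^2\le3a^2$, while $J^2\ge9/16$ on $B$. So $\mu_y(B)\le\frac{16}3(1+\varepsilon)a^2$, and Lemma 2.2 gives the claim. ∎

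#### 3.3.2. A parabola

Let $\mathcal G(x)=(x,x^2)$ on $\mathbb R$, and let $y_0=(0,h)$ with $h=(3+\alpha)/2$. Then $V(x)=(x^2-1)^2$, so $y_0$ is a nondegenerate tie with $x_\pm=\pm1$. Here $a=4$, $A=4/3$ and $d_0^2=h^2-1$. The constant in Theorem 3.2 is
$$
K_*=\frac{16\,\lambda_*}{3\,(h^2-1)^{3/2}} .
$$
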